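# Spending the Budget One Step at a Time: A Short Proof of the Cost-Based Central Limit Theorem for Graph Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Lee and Eun showed that when a random walk on a finite graph samples each visited node with probability $p$ until a cost budget runs out, its rescaled estimation error is asymptotically Gaussian. The limiting variance is the cost per sample times the asymptotic variance of the sampled chain, and both factors have closed forms. We give a short proof of this result for every finite, irreducible and aperiodic crawler with positive costs, reversible or not. The proof consists of one second-order Taylor expansion and an induction on the remaining budget. It uses no earlier central limit theorem, law of large numbers, random change of time, or spectral decomposition. The same argument covers reweighted estimators and gives an explicit variance for state-dependent sampling.**

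## I. Introduction

A crawler exploring an online social network pays one price to pass through a user and a higher one to retrieve that user's data. By skipping some users, it obtains fewer samples from a given budget, but spaces them further apart. Xu, Lee and Eun [1] quantified this tradeoff. Suppose that each visited node is sampled with probability $p$, and that the crawl ends when a budget $M$ is spent. Their main result [1, Theorems 1 and 2] is that $\sqrt M$ times the estimation error converges in distribution to a centered Gaussian with variance

$$\Psi(p)=\Big(B\,\frac{1-p}{p}+A\Big)(\gamma+\alpha p).$$

Here $A$ and $B$ are the mean costs of sampling and skipping, $\gamma$ is the variance of one sample, and $\gamma+\alpha$ is the asymptotic variance without skipping.

### A. Motivation

The difficulty is that the number of samples is random and, since costs vary from node to node, dependent on the samples themselves. A central limit theorem (CLT) for a fixed number of samples does not by itself cover this case. The usual remedy is to establish such a theorem first, and then to transfer it to the random sample size.

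Both stages can be avoided by indexing the problem by the budget from the start. After one step, a crawler is again a crawler, with a new position and a smaller budget. This gives a recursion for a characteristic function. It then suffices to check that a slightly corrected Gaussian characteristic function almost satisfies the same recursion.

### B. Related Work

Glynn and Whitt [2] derived the "cost times variance" principle for general estimators from a functional CLT and a law of large numbers for the cost. Recent cost-based CLTs for samplers [3], [4] also rely on a random change of time. For finite chains, the functional CLT can be obtained from the martingale functional CLT and the ergodic theorem, as in [5, Appendix B.3].

A second route cuts the walk into independent cycles; see Janson [6]. It needs Anscombe's random-index CLT, a law of large numbers for the number of cycles, and a bound on the unfinished cycle. In the present problem, one must also identify the cycle variance with a covariance series. Both routes apply to models more general than ours.

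The proofs for [1] are deferred to a technical report, which we have not been able to consult. The text of [1] indicates that the closed form rests on the spectrum of the reversible chain. Łatuszyński and Roberts [7] give a spectral variance formula for general time-sampled reversible chains, and Owen [8] studies the cost tradeoff for deterministic thinning.

Our ingredients are classical. The use of the Poisson equation in Markov chain CLTs goes back to Gordin and Lifšic [9]. The function $U$ below is a second-order substitute for Nagaev's perturbed eigenvector [10]. It is an instance of the perturbed test function method [11], which has also been developed for semi-Markov processes [12]. Adding up third-order errors step by step is the idea of the Lindeberg–Trotter proof of the CLT [13]. Our Lemma 1, as a statement, is a case of the known CLT for Markov renewal processes [14]. What we offer is a direct proof assembled from these ideas.

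### C. Our Contributions

We prove Theorems 1 and 2 of [1] in full. The only limit argument is Lemma 1, which we prove from scratch. It gives both the Gaussian limit and the long-run cost per sample, and the variance appears as the solvability condition of a linear equation. The spectral computation is replaced by the observation that every time step is sampled with probability $p$. Neither argument needs reversibility.

Under the same assumptions on the chain and the costs, we also recover the reweighted result [1, Theorem 3 and Corollary 2]. We obtain it from an explicit variance formula for state-dependent policies, for which [1] gives no closed form.

## II. Preliminaries

### A. Theoretical Background

We use three textbook facts. A Gaussian with variance zero is understood to be a constant.

1) *Convergence to equilibrium* [15, Theorem 4.9]. Let $\mathbf Q$ be the transition matrix of a finite, irreducible and aperiodic chain with stationary distribution $\nu$. Then there are $C<\infty$ and $\lambda\in(0,1)$ such that

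$$|\mathbf Q^l(x,y)-\nu(y)|\le C\lambda^l\quad\text{for all }x,y\text{ and }l\ge 1. \tag{1}$$

2) *Lévy's continuity theorem* [16]. If $\mathbb E[e^{\mathrm i\theta V_M}]\to\mathbb E[e^{\mathrm i\theta V}]$ for every real $\theta$, then $V_M\to V$ in distribution.

3) *Slutsky's lemma* [16]. If $V_M\to V$ in distribution and $W_M$ tends in probability to a constant $w$, then $W_MV_M\to wV$ in distribution.

### B. Asymptotic Variance

Functions on a state space are multiplied pointwise, and $(\mathbf Qg)(x)=\sum_y\mathbf Q(x,y)g(y)$. For a chain $\{Y_s\}$ with transition matrix $\mathbf Q$, started from a stationary distribution $\nu$, let $\rho_l=\mathrm{Cov}[g(Y_0),g(Y_l)]$. The asymptotic variance of $g$ is

$$v(g,\mathbf Q,\nu)\triangleq\rho_0+2\sum_{l\ge1}\rho_l. \tag{2}$$

The series converges absolutely under (1). Whenever it does so, $v$ is the limit of

$$\frac1t\,\mathrm{Var}\Big(\sum_{s=1}^t g(Y_s)\Big)=\rho_0+2\sum_{l=1}^{t-1}\Big(1-\frac lt\Big)\rho_l,$$

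and in particular $v\ge0$.

## III. Random Skipping Under a Budget

### A. Mathematical Model

The model is that of [1], without the assumption of reversibility. The crawler $\{X_s\}_{s\ge0}$ is an irreducible and aperiodic Markov chain on $\mathcal N=\{1,\dots,n\}$. It has transition matrix $\mathbf P_0$, stationary distribution $\pi$, and an arbitrary initial distribution.

Fix $p\in(0,1]$. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli($p$) variables, independent of the crawler. At time $s\ge1$, the crawler samples $X_s$ at cost $a(X_s)$ if $\xi_s=1$, and skips it at cost $b(X_s)$ otherwise. We assume $0<b(i)\le a(i)<\infty$ for all $i$, and set $A=\mathbb E_\pi(a)$ and $B=\mathbb E_\pi(b)$.

Let $L_1<L_2<\cdots$ be the times $s$ with $\xi_s=1$. Put $L_0=0$ and $Z_t=X_{L_t}$. The gaps $L_t-L_{t-1}$ are i.i.d. geometric and independent of the crawler. Hence $\{Z_t\}$ is a Markov chain with transition matrix

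$$\mathbf P(p)=\sum_{l\ge1}p(1-p)^{l-1}\mathbf P_0^l,$$

for which $\pi$ is stationary.

Given a budget $M$, let $T=T(M)$ be the largest $t\ge 0$ such that steps $1,\dots,L_t$ cost at most $M$ in total. For $f:\mathcal N\to\mathbb R$, the estimator is

$$\hat\mu_T(f)=\frac1T\sum_{t=1}^Tf(Z_t).$$

Ratios may be defined arbitrarily on the event $\{T=0\}$, whose probability will be seen to tend to zero.

### B. Induction on the Budget

We first consider any chain that pays a cost $\kappa(x)$ and collects a reward $r(x)$ at each visit to a state $x$.

*Lemma 1:* Let $\{Y_s\}_{s\ge1}$ be a finite Markov chain, with any initial distribution, whose transition matrix $\mathbf Q$ and stationary distribution $\nu$ satisfy (1). Let $\kappa>0$ and $r$ be real functions on its states, with $\mathbb E_\nu(r)=0$. For $m\ge0$, put

$$N(m)=\max\Big\{k\ge0:\sum_{s=1}^k\kappa(Y_s)\le m\Big\},\qquad S(m)=\sum_{s=1}^{N(m)}r(Y_s).$$

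Then, as $M\to\infty$, $S(M)/\sqrt M$ converges in distribution to a centered Gaussian with variance $\sigma^2=v(r,\mathbf Q,\nu)/\mathbb E_\nu(\kappa)$. □

*Proof:* Fix $\theta\in\mathbb R$ and let $z=\mathrm i\theta/\sqrt M$. All $O(\cdot)$ terms below are uniform over $M\ge1$, $m\in[0,M]$ and the finitely many states.

*The expansion.* Since $r$ has mean zero, the series $h_1=\sum_{l\ge0}\mathbf Q^lr$ converges by (1), and $h_1=r+\mathbf Qh_1$. Definition (2) reads $v(r,\mathbf Q,\nu)=\mathbb E_\nu(r^2+2r\,\mathbf Qh_1)$. By the choice of $\sigma^2$, the function

$$q=\tfrac12(r^2-\sigma^2\kappa)+r\,\mathbf Qh_1$$

therefore has mean zero as well. So $h_2=\sum_{l\ge0}\mathbf Q^lq$ converges, and $h_2=q+\mathbf Qh_2$. Setting $U=1+zh_1+z^2h_2$, we get

$$\begin{aligned}
e^{zr-\sigma^2z^2\kappa/2}\,\mathbf QU
&=\Big(1+zr+\tfrac{z^2}{2}(r^2-\sigma^2\kappa)\Big)\big(1+z\mathbf Qh_1+z^2\mathbf Qh_2\big)+O(|z|^3)\\
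&=1+z(r+\mathbf Qh_1)+z^2(q+\mathbf Qh_2)+O(|z|^3)\\
&=U+O(M^{-3/2}).
\end{aligned}\tag{3}$$

*The induction.* We compare

$$\phi_m(x)=\mathbb E\big[e^{zS(m)}\mid Y_1=x\big]\qquad\text{with}\qquad\psi_m(x)=e^{\sigma^2z^2m/2}\,U(x).$$

If $m<\kappa(x)$, the first visit cannot be paid for, so

$$\phi_m(x)=1,\qquad\text{while}\qquad\psi_m(x)=1+O(M^{-1/2}). \tag{4}$$

If $m\ge\kappa(x)$, then

$$\begin{aligned}
\phi_m(x)&=e^{zr(x)}\sum_y\mathbf Q(x,y)\,\phi_{m-\kappa(x)}(y),\\
\psi_m(x)&=e^{zr(x)}\sum_y\mathbf Q(x,y)\,\psi_{m-\kappa(x)}(y)+O(M^{-3/2}).
\end{aligned}\tag{5}$$

The first line is the Markov property. The second is (3) multiplied by $e^{\sigma^2z^2m/2}\in(0,1]$.

Let $K$ bound the implied constants in (4) and (5), and let $\delta=\min_x\kappa(x)>0$. We claim that for every integer $k\ge0$ and every $m\in[0,M]$ with $m<(k+1)\delta$,

$$\max_x|\phi_m(x)-\psi_m(x)|\le KM^{-1/2}+kKM^{-3/2}.$$

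At states with $m<\kappa(x)$ the bound follows from (4), and this settles $k=0$. At the other states, subtract the two lines of (5) and apply the claim for $k-1$ to $m-\kappa(x)<k\delta$. Since $|e^{zr(x)}|=1$ and $\mathbf Q$ is stochastic, the bound grows by at most $KM^{-3/2}$. This proves the claim.

Taking $m=M$ and $k=\lfloor M/\delta\rfloor$ gives

$$\phi_M(x)=\psi_M(x)+O(M^{-1/2})=e^{-\sigma^2\theta^2/2}+O(M^{-1/2}).$$

Average over the distribution of $Y_1$ and apply Lévy's theorem. ∎

The lemma also supplies the law of large numbers that we need.

*Corollary 1:* In the setting of Lemma 1, every real function $g$ on the states satisfies

$$\frac1M\sum_{s=1}^{N(M)}g(Y_s)\to\frac{\mathbb E_\nu(g)}{\mathbb E_\nu(\kappa)}\quad\text{in probability.}\qquad\square$$

*Proof:* Call the right-hand side $\eta$. Lemma 1 applies to $r=g-\eta\kappa$, so $S(M)/M\to0$ in probability. The amount spent, $\sum_{s\le N(M)}\kappa(Y_s)$, lies between $M-\max\kappa$ and $M$. Hence the left-hand side equals $S(M)/M+\eta+O(1/M)$. ∎

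### C. Cost-Based Asymptotic Variance and Optimal Policy

The following statement combines Theorems 1 and 2 of [1].

*Theorem 1:* In the model of Section III-A, let $\gamma=\mathrm{Var}_\pi(f)$ and $\alpha=v(f,\mathbf P_0,\pi)-\gamma$. Then:

(a) $M/T\to c(p)\triangleq B(1-p)/p+A$ in probability as $M\to\infty$;

(b) $v(f,\mathbf P(p),\pi)=\gamma+\alpha p$;

(c) $\sqrt M\,(\hat\mu_T(f)-\mathbb E_\pi(f))$ converges in distribution, as $M\to\infty$, to a centered Gaussian with variance $\Psi(p)=c(p)\,v(f,\mathbf P(p),\pi)$. □

*Proof:* Subtracting a constant from $f$, we may assume that $\mathbb E_\pi(f)=0$. Write $\rho_l=\mathbb E_\pi(f\,\mathbf P_0^lf)$, so that $\gamma=\rho_0$ and $\alpha=2\sum_{l\ge1}\rho_l$.

The pairs $Y_s=(X_s,\xi_s)$ form a Markov chain, whose transition matrix we call $\mathbf Q$. In $l\ge1$ steps it moves from $(i,\xi)$ to $(j,1)$ with probability $\mathbf P_0^l(i,j)p$, and to $(j,0)$ with probability $\mathbf P_0^l(i,j)(1-p)$. It thus inherits (1) from $\mathbf P_0$, with $\nu(j,1)=\pi(j)p$ and $\nu(j,0)=\pi(j)(1-p)$. Its costs are $\kappa(i,1)=a(i)$ and $\kappa(i,0)=b(i)$, so

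$$\mathbb E_\nu(\kappa)=pA+(1-p)B=p\,c(p).$$

The $t$-th sample is affordable exactly when $L_t\le N(M)$. Therefore

$$T=\sum_{s=1}^{N(M)}\xi_s,\qquad\sum_{t=1}^Tf(Z_t)=\sum_{s=1}^{N(M)}\xi_sf(X_s). \tag{6}$$

(a) Corollary 1 with $g(i,\xi)=\xi$ gives $T/M\to1/c(p)>0$ in probability. In particular, $\mathbb P\{T=0\}\to0$.

(b) The sampling times are independent of the crawler, so the stationary lag-$k$ covariance of $\{f(Z_t)\}$ is $\sum_l\mathbb P\{L_k=l\}\rho_l$. Moreover, $\sum_{k\ge1}\mathbb P\{L_k=l\}=\mathbb P\{\xi_l=1\}=p$ for each $l\ge1$. Since $\sum_l|\rho_l|<\infty$, the following double series converges absolutely, and

$$v(f,\mathbf P(p),\pi)=\gamma+2\sum_{k\ge1}\sum_{l\ge1}\mathbb P\{L_k=l\}\rho_l=\gamma+2p\sum_{l\ge1}\rho_l=\gamma+\alpha p.$$

(c) Take $r(i,\xi)=\xi f(i)$. In stationarity, $\{r(Y_s)\}$ has mean zero, variance $p\gamma$, and lag-$l$ covariance $p^2\rho_l$ for $l\ge1$. Lemma 1 thus applies with

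$$\sigma^2=\frac{p\gamma+p^2\alpha}{p\,c(p)}=\frac{\gamma+\alpha p}{c(p)}.$$

By (6), on $\{T>0\}$ we have

$$\sqrt M\,\hat\mu_T(f)=\frac MT\cdot\frac{S(M)}{\sqrt M}.$$

By (a) and Slutsky's lemma, the limit is a centered Gaussian with variance $c(p)^2\sigma^2=c(p)(\gamma+\alpha p)$. This equals $\Psi(p)$ by (b). ∎

The proof of the main result is now complete. The optimal policy of [1, Proposition 1] can be read off from

$$\Psi(p)=\frac{B\gamma}{p}+(A-B)\alpha p+(A-B)\gamma+B\alpha.$$

This function is convex on $(0,1]$. It is minimized at $p^*=\sqrt{B\gamma/((A-B)\alpha)}$ if $(A-B)\alpha>B\gamma$, and at $p^*=1$ otherwise.

## IV. Reweighting and State-Dependent Sampling

We keep the crawler and the costs of Section III-A, but let the sampling probability be a function $p:\mathcal N\to(0,1]$. That is, given the crawler's path, the $\xi_s$ are independent Bernoulli($p(X_s)$) variables.

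The target is now the uniform average $\mathbb E_{\mathbf u}(f)=\frac1n\sum_if(i)$. Following [1], we estimate it by $\hat\mu_T(wf)/\hat\mu_T(w)$ with weights $w(i)\propto1/(\pi(i)p(i))$. Define

$$\mathcal H(i)=\frac{f(i)-\mathbb E_{\mathbf u}(f)}{n\pi(i)},\qquad\tilde\gamma=\mathrm{Var}_\pi(\mathcal H),\qquad\tilde\alpha=v(\mathcal H,\mathbf P_0,\pi)-\tilde\gamma.$$

These quantities do not depend on the policy, and $\mathbb E_\pi(\mathcal H)=0$.

*Theorem 2:* In this setting, as $M\to\infty$, $\sqrt M\,[\hat\mu_T(wf)/\hat\mu_T(w)-\mathbb E_{\mathbf u}(f)]$ converges in distribution to a centered Gaussian with variance

$$\mathbb E_\pi\big(pa+(1-p)b\big)\cdot\Big[\mathbb E_\pi\big(\mathcal H^2/p\big)+\tilde\alpha\Big].\qquad\square \tag{7}$$

*Proof:* As before, $Y_s=(X_s,\xi_s)$ satisfies (1), now with $\nu(j,1)=\pi(j)p(j)$ and $\nu(j,0)=\pi(j)(1-p(j))$. The first factor in (7) is $\mathbb E_\nu(\kappa)$.

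Scale the weights so that $w(i)=1/(n\pi(i)p(i))$, and take $r(i,\xi)=\xi\,\mathcal H(i)/p(i)$. On $\{T>0\}$, the estimation error equals $S(M)/D$, where

$$D=\sum_{s=1}^{N(M)}\xi_sw(X_s).$$

Since $\sum_i\pi(i)p(i)w(i)=1$, Corollary 1 gives $D/M\to1/\mathbb E_\nu(\kappa)$ in probability. In particular, $\mathbb P\{T=0\}\to0$.

Given the crawler's path, the variables $r(Y_s)$ are independent with means $\mathcal H(X_s)$. In stationarity they therefore have mean zero, and the same covariances as $\{\mathcal H(X_s)\}$ at all positive lags. Their variance is $\mathbb E_\pi(\mathcal H^2/p)$. Thus the second factor in (7) is $v(r,\mathbf Q,\nu)$. Lemma 1 and Slutsky's lemma give a centered Gaussian limit with variance $\mathbb E_\nu(\kappa)^2\sigma^2=\mathbb E_\nu(\kappa)\,v(r,\mathbf Q,\nu)$. ∎

For constant $p$, (7) reduces to $c(p)(\tilde\gamma+\tilde\alpha p)$, which equals $c(p)\,v(\mathcal H,\mathbf P(p),\pi)$ by Theorem 1(b). For the simple random walk on a connected, non-bipartite graph with degrees $d(i)$ and average degree $\bar d$, we have $n\pi(i)=d(i)/\bar d$. Hence $\mathcal H(i)=\bar d\,(f(i)-\mathbb E_{\mathbf u}(f))/d(i)$, and we recover Theorem 3 and Corollary 2 of [1].

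## V. Conclusion

We have proved the cost-based CLT of Xu, Lee and Eun, with its closed-form variance, by induction on the remaining budget. Each step adds an error of order $M^{-3/2}$ to the Gaussian approximation of the characteristic function, and the budget pays for only $O(M)$ steps. The argument relies on the finite state space and the positive costs, both of which belong to the original model. It applies equally to non-reversible crawlers and to state-dependent policies.
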